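# Minimax rates for weighted Q-learning with an unknown sensitivity parameter in a two-stage linear Gaussian model

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Q-learning (Sun, Fu and Su, 2023) handles nonignorable missing covariates through a logistic working model for the missingness of the pseudo-outcome. The coefficient of the pseudo-outcome is either estimated with a nonresponse instrument or fixed as a sensitivity parameter. We study what can be achieved when neither option is available. Our setting has two stages, no baseline covariates and a linear Gaussian final outcome. The intermediate covariates are bounded, with densities bounded above and below. One of them is partially missing, and it has a nonzero slope under both treatments.

In this setting the sensitivity parameter is always identified. It is estimable at the root-$n$ rate if the missing covariate is not a tailoring variable, or if the Q-function has one of two special single-index forms. For every other Q-function in the model, no procedure attains a polynomial minimax rate for the sensitivity parameter, the first-stage effect or the regret. If the missing covariate is the only covariate, the rate in these cases is $\exp\{-(\kappa+o(1))\log n/\log\log n\}$ with an explicit $\kappa$. It is attained by weighted Q-learning with an estimating equation built from Chebyshev polynomials. The root-$n$ rate returns if the working model is also the true missingness mechanism.

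## 1 Introduction

A dynamic treatment regime (DTR) chooses each treatment in the light of the patient's history (Murphy, 2003). Q-learning estimates an optimal DTR backwards in time, using the best predicted outcome at one stage as the response, or pseudo-outcome, at the stage before. If a later covariate is missing for reasons related to its value, the earlier pseudo-outcome is nonignorably missing too.

Sun, Fu and Su (2023) identified this problem and addressed it by inverse probability weighting. They modelled the log odds of a missing pseudo-outcome as a function of the current history plus $\gamma$ times the pseudo-outcome. In cross-sectional models of this kind, $\gamma$ is not identified without further information (Scharfstein, Rotnitzky and Robins, 1999; Kim and Yu, 2011). Accordingly, their asymptotic theory requires either a nonresponse instrument whose estimating equation has a unique root, following Shao and Wang (2016), or the true value of $\gamma$. Their later direct-search method also uses an instrument (Sun, Fu and Su, 2025).

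In this article, we ask how far that requirement can be relaxed. There is reason for optimism. The final outcome is recorded for everyone, and under future-independent missingness it is a noisy measurement of the missing covariate. Yang, Wang and Ding (2019) used this fact to identify single-stage causal effects. Wei, Qu and Miao (2026) used future states in a similar way for missing rewards. For general shadow variables, Li, Miao and Tchetgen Tchetgen (2023) gave a necessary condition for root-$n$ estimation of a mean, and Bücker (2026) studied vanishing relevance. These works do not give minimax rates under the working model for pseudo-outcomes.

The closest lower bounds are those of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter showed that the average absolute value of bounded Gaussian means can be estimated only at rate $\log\log n/\log n$. There the latent distribution is unrestricted, whereas the working model determines the distribution of the missing pseudo-outcomes up to one scalar. The answer is therefore different: a pseudo-outcome equal to an absolute value is one of the few cases in which our rate is root-$n$.

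We work in a two-stage linear Gaussian model with one bounded missing covariate, specified in Section 2.1. Theorem 1 lists all Q-functions in the model that permit the root-$n$ rate, and shows that no other permits any polynomial rate. Theorem 2 gives the rate, with the exact constant in its exponent, when there are no other covariates. Theorem 3 shows, among other things, that a valid instrument does not remove the lower bounds unless more is assumed about it.

We borrow moment matching and unbiased Hermite estimation from the two papers just cited; see also Wu and Yang (2020). The duality between two-point bounds and approximation is standard (Polyanskiy and Wu, 2019), and Chebyshev polynomials were used for optimal extrapolation by Wu and Yang (2019). The new ingredient is an inequality that limits how close a nonconstant function of the pseudo-outcome can be to a polynomial in the missing covariate, together with polynomials that nearly attain it.

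## 2 Method

### 2.1 Setting and notation

A patient receives $A_1\in\{-1,1\}$, develops covariates $(W,X)$, receives $A_2\in\{-1,1\}$ and has final outcome $Y$. The vector $W$ may include the first-stage outcome. It lies in a compact convex set $\mathcal W\subset\mathbb R^p$ with nonempty interior, and $p=0$ means that it is absent. The covariate $X\in[0,1]$ is observed only if $R=1$. The data are $n$ independent copies of $(A_1,W,R,RX,A_2,Y)$.

Let $\mu$ be the uniform distribution on $K=\mathcal W\times[0,1]$, write $\mu(g)=\int g\,d\mu$, and fix $\epsilon_0\in(0,1/8]$.

*Assumption 1 (Linear Gaussian outcome).* We have
$$Y=Q_2(W,X,A_2)+\sigma\varepsilon,\qquad Q_2(w,x,a)=\alpha_a+\eta_a^{\mathrm T}w+b_ax,$$
where $\sigma>0$, $b_1b_{-1}\ne0$, and $\varepsilon\sim N(0,1)$ is independent of $(A_1,W,X,R,A_2)$.

*Assumption 2 (Positivity).* The probabilities $\Pr(A_1=a,R=r)$ and $\Pr(A_2=a\mid A_1,W,X,R)$ are at least $\epsilon_0$. Given $A_1=a$ and $R=r$, the pair $(W,X)$ has a $\mu$-density $p_{a,r}$ with values in $[\epsilon_0,1/\epsilon_0]$.

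The pseudo-outcome is $V=V(W,X)=\max_aQ_2(W,X,a)$.

*Assumption 3 (Working model).* For an unknown function $s$ and an unknown $\gamma$ with $|\gamma|\le1/\epsilon_0$,
$$\Pr(R=1\mid A_1,V)=[1+\exp\{s(A_1)+\gamma V\}]^{-1}.$$

Assumption 3 is Assumption 6 of Sun, Fu and Su (2023). Their Assumptions 1–4 also hold when $A_1$, $(W,X)$, $R$, $A_2$ and $Y$ are generated in this order from independent errors.

Let $E_{a,t}$ denote expectation under the density proportional to $e^{tV}p_{a,1}$. By Bayes' theorem, the logistic form in Assumption 3 is equivalent to
$$\mu\{f(V)p_{a,0}\}=E_{a,\gamma}f(V)\quad\text{for both }a\text{ and all bounded }f.\tag{1}$$
With $\pi_a=\Pr(R=1\mid A_1=a)$, the first-stage Q-function and treatment effect are
$$Q_1(a)=\pi_aE_{a,0}V+(1-\pi_a)E_{a,\gamma}V,\qquad \psi=\{Q_1(1)-Q_1(-1)\}/2.\tag{2}$$

Fix $\theta=(\alpha_{\pm1},\eta_{\pm1},b_{\pm1},\sigma)$, and let $\mathcal M$ be the set of laws satisfying Assumptions 1–3 with this $\theta$. We write $\mathcal R_n$ for any one of
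$$\inf_{\hat\gamma}\sup_{\mathcal M}E|\hat\gamma-\gamma|,\qquad\inf_{\hat\psi}\sup_{\mathcal M}E|\hat\psi-\psi|,\qquad\inf_{\hat a}\sup_{\mathcal M}E\Big\{\max_aQ_1(a)-Q_1(\hat a)\Big\}.$$
Procedures may use $\theta$, which strengthens the lower bounds. The optimal second-stage rule is then known, so the third quantity is the minimax regret of a DTR. Positive constants $c$ and $C$ may change from line to line and may depend on $(\theta,\mathcal W,\epsilon_0)$. Finally, put
$$L_n=\log n/\log\log n.$$

### 2.2 Why can a single unknown scalar be hard to estimate?

The final outcome provides
$$\tilde X=(Y-\alpha_{A_2}-\eta_{A_2}^{\mathrm T}W)/b_{A_2},$$
which equals $X$ plus Gaussian noise with standard deviation $\tau=\sigma/|b_{A_2}|$. Polynomials in $X$ can therefore be estimated without bias among nonrespondents.

However, (1) constrains only functions of $V$. As Sun, Fu and Su (2023) point out, their working model allows missingness to depend on later variables even given the pseudo-outcome. An estimating equation for $\gamma$ thus needs a function that is close both to a polynomial in $X$ and to a function of $V$. The maximum in the definition of $V$ usually sets these two requirements against each other.

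We call $Q_2$ *exceptional* if at least one of the following holds.

- **(E1)** For each $w$, some treatment is optimal for all $x\in[0,1]$. That is, $X$ is not a tailoring variable.
- **(E2)** We have $\eta_1/b_1=\eta_{-1}/b_{-1}$, and either $b_1b_{-1}>0$ or $b_1=-b_{-1}$.

When $p=0$, a nonexceptional $Q_2$ consists of two lines that cross at a point $(x_0,v_0)$ with $0<x_0<1$. Their slopes have opposite signs and different absolute values. Let $b_*$ be the slope of smaller absolute value, and put $\lambda=\min_a|b_a|/\max_a|b_a|\in(0,1)$. In the coordinate $z=b_*(x-x_0)$,
$$V-v_0=\max(z,-z/\lambda),\qquad -\lambda M_1\le z\le M_0.$$
Here $M_0$ and $M_1$ are the rises of $V$ along its shallow and steep branches. Define
$$l=\min(M_0,M_1),\quad M=\max(M_0,M_1),\quad u=\max(\lambda M,\,M_0-l),\quad \kappa=2\operatorname{arsinh}\sqrt{u/l}.\tag{3}$$

### 2.3 Weighted Q-learning with an unknown sensitivity parameter: a polynomial approach

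We estimate $\gamma$ by matching the mean of a function $P(w,x)=\sum_{j=0}^kc_j(w)x^j$ between nonrespondents and tilted respondents.

Consider $p=0$ and a nonexceptional $Q_2$. For $0\le y\le l$, the points $z=y$ and $z=-\lambda y$ have the same pseudo-outcome. We therefore want $P(y)-P(-\lambda y)$ to be small on $[0,l]$ while $P$ varies as much as possible. Let $T_k$ be the Chebyshev polynomial of degree $k=2\lfloor L_n/2\rfloor$, and write $T_k(1-2y)-1=\sum_{j=1}^kt_{k,j}y^j$. We take
$$P(z)=\sum_{j=1}^k\frac{t_{k,j}}{1-(-\lambda)^j}\Big(\frac zl\Big)^j,\tag{4}$$
which solves $P(z)-P(-\lambda z)=T_k(1-2z/l)-1$. Choices of $P$ for the other cases are given in Web Appendix B.

### 2.4 Summary of the estimation steps

Let $S_{a,r}=\{i:A_{1,i}=a,R_i=r\}$, and let $H_j$ be the monic Hermite polynomials for the standard normal law. Let $\hat E_{a,t}$ denote the average over $S_{a,1}$ with weights proportional to $e^{tV_i}$.

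1. For $i\in S_{1,0}$, compute $\tilde P_i=\sum_jc_j(W_i)\tau_i^jH_j(\tilde X_i/\tau_i)$. Let $\hat U$ be the average of these values.
2. Let $\hat\gamma$ be the smallest minimizer of $|\hat E_{1,t}P-\hat U|$ over $|t|\le1/\epsilon_0$.
3. Obtain $\hat\psi$ from (2), using sample proportions, $\hat E_{a,t}$ and $\hat\gamma$. Set $\hat a=1$ if $\hat\psi\ge0$ and $\hat a=-1$ otherwise.

If some $S_{a,r}$ is empty, set $\hat\gamma=\hat\psi=0$.

*Remark 1.* Step 3 is the sensitivity-analysis estimator of Sun, Fu and Su (2023) for a discrete first-stage history, evaluated at $\hat\gamma$. With the true $\gamma$, its error is $O(n^{-1/2})$ for every $\theta$; see (13).

## 3 Asymptotic properties

**Theorem 1.** *Under Assumptions 1–3, the following hold for each of the three risks and all sufficiently large $n$.*

*(i) If $Q_2$ is exceptional, then $cn^{-1/2}\le\mathcal R_n\le Cn^{-1/2}$.*

*(ii) If $Q_2$ is not exceptional, then $e^{-CL_n}\le\mathcal R_n\le C/L_n$. If, in addition, the two treatments are not tied at any maximizer of $V$ on $K$, then $\mathcal R_n\le e^{-cL_n}$.*

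Complete cases identify $\theta$, so the upper bounds show that $\gamma$ is always identified. The lower bound in (ii) equals $n^{-C/\log\log n}$, which decays more slowly than every power of $n$.

**Theorem 2.** *Under Assumptions 1–3, if $p=0$ and $Q_2$ is not exceptional, then each of the three risks satisfies*
$$\mathcal R_n=\exp\Big\{-(\kappa+o(1))\frac{\log n}{\log\log n}\Big\},$$
*with $\kappa$ given by (3). The procedure of Section 2.4 with the polynomial (4) attains this rate.*

The constant $\kappa$ depends only on the geometry of $Q_2$, and not on $\sigma$ or $\epsilon_0$.

**Theorem 3.**

*(a) (Unknown outcome model.) The rate in Theorem 2 is attained by a procedure that does not use $\theta$.*

*(b) (Smooth mechanism.) Fix an integer $\nu\ge1$ and $\epsilon_1>0$. Theorem 2 remains true on the subset of $\mathcal M$ where $p_{a,1}\equiv1$ and the odds of $R=0$ given $(A_1,X)=(a,x)$ differ from $e^{s(a)+\gamma V}$ by a function of $x$ with $C^\nu$ norm at most $\epsilon_1$.*

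*(c) (Valid instrument.) Add a baseline covariate $Z\sim\mathrm{Bernoulli}(1/2)$. Require that the laws given $Z=0$ and $Z=1$ belong to $\mathcal M$ with the same $(s,\gamma)$. Require also that, for both $a$, the laws of $V$ given $(Z,A_1)=(0,a)$ and $(1,a)$ are at total variation distance at least $1/64$. The lower bounds in Theorems 1(ii) and 2 still hold, with $\psi$ and the regret averaged over $Z$ and with $\hat a$ allowed to depend on $Z$.*

*(d) (True mechanism.) On the subset of $\mathcal M$ where $R$ is independent of $(W,X)$ given $(A_1,V)$, we have $\mathcal R_n=O(n^{-1/2})$ for every $\theta$.*

*Remark 2.* The instrument in (c) satisfies Assumption 5 of Sun, Fu and Su (2023), so their Assumptions 1–5 alone guarantee no polynomial minimax rate. This does not contradict their Theorem 2, which also assumes a unique root of the instrument's estimating equation. In our construction that equation has at least two roots.

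*Remark 3.* The lower bounds in Theorems 1(ii) and 2 also apply to the worst-case expected length of any interval for $\gamma$ with 95% coverage throughout $\mathcal M$. The two sample laws in Web Appendix E have total variation distance $o(1)$, so the interval contains both values of $\gamma$ with probability at least $0.9-o(1)$. This limits any data-driven calibration of the sensitivity parameter that guarantees coverage.

## 4 Application to two Q-functions

Let $p=0$ and $Q_2(x,a)=a(2x-1/2)$. The slopes are $\pm2$, so (E2) holds and the minimax regret has order $n^{-1/2}$.

Now add a main effect of the missing covariate:
$$Q_2(x,a)=-x+a(2x-1/2).$$
The second-stage treatment effect and optimal rule are unchanged. The slopes become $1$ and $-3$, so $\lambda=1/3$, $M_0=M_1=3/4$ and $\kappa=2\operatorname{arsinh}(3^{-1/2})=\log3$. The minimax regret is now
$$3^{-(1+o(1))\log n/\log\log n}.$$
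Ties have probability zero in both examples, so the usual non-regularity of Q-learning plays no part.

The two-stage simulations of Sun, Fu and Su (2023) lack this obstruction for two reasons. The treatment $A_2=1$ is optimal for every patient, as in (E1). Also, missingness depends on the later variables only through the pseudo-outcome, as in Theorem 3(d).

## 5 Discussion

In the model studied here, weighted Q-learning remains consistent without an instrument or a known sensitivity parameter. Outside the cases (E1) and (E2), however, no method keeps a polynomial minimax rate. The cause is the gap between a working model and the true mechanism. That gap is harmless for weighting with a known $\gamma$, but decisive for learning $\gamma$ from the final outcome.

Several questions remain. First, for $p\ge1$ we have not found the constant in the exponent, and our bounds are far apart when the treatments are tied at a maximizer of $V$. Second, the lower bounds pass to every model that contains $\mathcal M$, but the upper bounds use Gaussian errors and bounded covariates. Last, the results are minimax and asymptotic, and do not quantify the error in a particular data set.

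## Web Appendix A: Auxiliary results

Let $D$ be a polynomial of degree at most $k\ge1$, and let $I$ be a compact interval. We use two classical inequalities (DeVore and Lorentz, 1993).

- **(P1)** (Markov.) $\sup_I|D'|\le2k^2|I|^{-1}\sup_I|D|$.
- **(P2)** (Chebyshev.) If $z$ is within distance $t|I|$ of $I$, then $|D(z)|\le T_k(1+2t)\sup_I|D|$. Here $T_k(1+2t)=\cosh(2k\operatorname{arsinh}\sqrt t)$.

By (P1), $|D|\ge\frac12\sup_I|D|$ on a subinterval of length $|I|/(4k^2)$. Together with (P2), this gives:

- **(P3)** $\sup_I|D|\le8k^2|I|^{-1}\int_I|D|$. If $I\subset[-1,1]$ and $|I|\ge c$, then $\sup_{[-1,1]}|D|\le C^k\int_I|D|$.

Expansion in shifted Chebyshev polynomials gives:

- **(P4)** The absolute values of the coefficients of $D$ sum to at most $C^k\sup_{[0,1]}|D|$.

Let $\mathcal P_k$ be the space of functions $\sum_{j\le k}c_j(w)x^j$ with integrable coefficients. Let $\Lambda_k\in[1,\infty]$ be the least constant such that
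$$\inf_{f_0\in\mathbb R}\|f(V)-f_0\|_{L^1(\mu)}\le\Lambda_k\|f(V)-P\|_{L^1(\mu)}\tag{5}$$
for all bounded Borel $f$ and all $P\in\mathcal P_k$.

**Lemma 1.** *Let $\zeta>0$ and $k=\lceil(1+\zeta)L_n\rceil$. For all large $n$, $\mathcal R_n\ge c\max(\Lambda_k^{-1},n^{-1/2})$.*

**Lemma 2.** *If $Q_2$ is not exceptional, then $\Lambda_k\le C^k$. If also $p=0$, then $\Lambda_k\le Ck^4e^{\kappa k}$.*

**Lemma 3.** *Let $P\in\mathcal P_k$ be bounded, and let $f$ be nondecreasing on the range of $V$. Put*
$$B=\sup_K|P|,\qquad\omega=\sup_K|P-f(V)|,\qquad\Delta=\operatorname{Cov}_\mu\{f(V),V\}.$$
*If $\Delta>0$, each of the three worst-case risks of the procedure in Section 2.4 is at most*
$$C\Delta^{-1}\{\omega+B(Ck)^{k/2}n^{-1/2}\}+Cn^{-1/2}.$$

Two observations help in applying Lemma 3. If $V'$ is an independent copy of $V$ under $\mu$, then $2\Delta=E[\{f(V)-f(V')\}(V-V')]$, with a nonnegative integrand. Hence, for fixed $v_1<v_2$ in the interior of the range of $V$,
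$$\Delta\ge c(v_1,v_2)\{f(v_2)-f(v_1)\}.\tag{6}$$
Also, $n=(\log n)^{L_n}$. For $k\le L_n$, every fixed $C'$ and all large $n$, it follows that
$$(Ck)^{k/2}n^{-1/2}\le(C/\log\log n)^{L_n/2}\le e^{-C'L_n}.\tag{7}$$

## Web Appendix B: Proof of Theorem 1

The lower bounds follow from Lemmas 1 and 2. For the upper bounds we apply Lemma 3.

In the exceptional cases we can take $k\le2$ and $\omega=0$, with $f$ strictly increasing on the range of $V$.

- Under (E1), $V$ is affine in $x$ for each $w$. Take $P=V$.
- Under (E2) with $b_1b_{-1}>0$, $V$ is a strictly increasing continuous function of $P=Q_2(\cdot,1)$. Take $f$ to be its inverse.
- Under (E2) with $b_1=-b_{-1}$, we have $V=\bar\alpha+|Q_2(\cdot,1)-\bar\alpha|$, where $\bar\alpha=(\alpha_1+\alpha_{-1})/2$. Take $P=(V-\bar\alpha)^2$.

This proves (i).

For (ii), let $k=\lfloor L_n\rfloor$. The function $V$ is an affine function plus the absolute value of another. By Jackson's theorem, the absolute value on a bounded interval is uniformly within $C/k$ of a polynomial of degree $k$. With $f(v)=v$, we obtain $\omega\le C/k$, $B\le C$ and $\Delta\ge c$. Lemma 3 and (7) give $\mathcal R_n\le C/L_n$.

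Suppose finally that there is no tie at a maximizer of $V$. By compactness, $v^\dagger=\max_K\min_aQ_2<\max_KV$. Let $m$ be the minimum of $Q_2$ over $K\times\{-1,1\}$, and take
$$P=\sum_{a=\pm1}\{Q_2(\cdot,a)-m\}^k,\qquad f(v)=(v-m)^k.$$
Then $\omega\le(v^\dagger-m)^k$ and $B\le C^k$. Choosing $v^\dagger<v_1<v_2$ in (6) gives $\Delta\ge c(v_2-m)^k$. Hence $\omega/\Delta\le Ce^{-ck}$ and $B/\Delta\le C^k$. Lemma 3 and (7) complete the proof. ∎

## Web Appendix C: Proof of Theorem 2

The lower bound follows from Lemmas 1 and 2 on letting $\zeta\downarrow0$.

For the upper bound, put $D(z)=T_k(1-2z/l)-1$. The polynomial (4) is
$$P(z)=\sum_{j\ge0}D\{(-\lambda)^jz\},$$
and $B\le C^k$ by (P4). Let $D^+=\max(D,0)$. Since $k$ is even, $D^+$ vanishes on $[0,l]$, equals $D$ elsewhere, and increases with the distance from $[0,l]$. On $[0,l]$ we have $|D|\le2$ and, by (P1), $|D(z)|\le2k^2z/l$. Hence $|D(z)-D^+(z)|\le2k^2|z|/l$ for all $z$.

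Set $\varsigma=1$ if $M_0\ge M_1$, and $\varsigma=-\lambda$ otherwise. Define
$$f(v_0+y)=\sum_{j\ge0}D^+\{(-\lambda)^j\varsigma y\},\qquad0\le y\le M.\tag{8}$$
Every term is nondecreasing in $y$. Summing a geometric series gives $|f(v_0+y)-P(\varsigma y)|\le Ck^2$.

Suppose that $z\in[-\lambda M_1,M_0]$ has pseudo-outcome $v_0+y$. Either $z=\varsigma y$, or $y\le l$ and $\{z,\varsigma y\}=\{y,-\lambda y\}$. In the second case $|P(z)-P(\varsigma y)|=|D(y)|\le2$. Therefore $\omega\le Ck^2$.

By (3), one of the points $-\lambda M$ and $M_0$ is at distance $u$ from $[0,l]$. Call it $z^*$. The sum (8) contains the term $D^+(z^*y/M)$. For $z^*=-\lambda M$, this is the term $j=1$ or $j=0$, according to the value of $\varsigma$. For $z^*=M_0$, we have $M_0=M$ and $\varsigma=1$, so it is the term $j=0$.

For small fixed $\zeta>0$, apply (6) with $v_1=v_0+M/2$ and $v_2=v_0+(1-\zeta)M$. This gives
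$$\Delta\ge c_\zeta\big[D^+\{(1-\zeta)z^*\}-D^+(z^*/2)\big].$$
The distance of $(1-\zeta)z^*$ from $[0,l]$ tends to $u$ as $\zeta\downarrow0$, while that of $z^*/2$ is less than $u$. The formula for $T_k$ in (P2) yields $\liminf k^{-1}\log\Delta\ge\kappa$. Lemma 3 and (7) now bound each risk by $\exp\{-(\kappa-o(1))L_n\}$. ∎

## Web Appendix D: Proof of Lemma 2

Fix $f$ and $P\in\mathcal P_k$, and let $\rho=\|f(V)-P\|_{L^1(\mu)}$.

### D.1 The case $p=0$

Work in the coordinate $z$, and put $D(y)=P(y)-P(-\lambda y)$. For $y\in[0,l]$, the function $f(V)$ takes the same value at $y$ and at $-\lambda y$. Thus $\int_0^l|D|\le C\rho$. By (P3), (P1) and (P2), in that order,
$$\sup_{[-u,\,l+u]}|D'|\le Ck^4e^{\kappa k}\rho.$$
For $z\in[-\lambda M_1,M_0]$, all the points $(-\lambda)^jz$ lie in $[-u,l+u]$. Since $D(0)=0$, telescoping gives
$$|P(z)-P(0)|=\Big|\sum_{j\ge0}D\{(-\lambda)^jz\}\Big|\le Ck^4e^{\kappa k}\rho.\tag{9}$$
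This proves (5) with $f_0=P(0)$ and the stated constant.

### D.2 The case $p\ge1$

Let $\rho(w)=\int_0^1|f\{V(w,x)\}-P(w,x)|\,dx$. Its average over $\mathcal W$ is $\rho$, so each fixed subset of positive measure contains a point with $\rho(w)\le C\rho$.

Because (E1) fails, $b_1\ne b_{-1}$. The two lines $x\mapsto Q_2(w,x,\pm1)$ cross at a point $(x_0(w),v_0(w))$ that is affine in $w$. Moreover, there are $r>0$ and a ball $\mathcal B\subset\mathcal W$ on which $x_0(w)\in[r,1-r]$. Write $b_+>b_-$ for the two slopes, and put $P_w(t)=P(w,x_0(w)+t)$. For $w\in\mathcal B$,
$$\int_0^r|P_w(t)-f\{v_0(w)+b_+t\}|\,dt+\int_{-r}^0|P_w(t)-f\{v_0(w)+b_-t\}|\,dt\le\rho(w).\tag{10}$$

*Step 1: one section is nearly constant.* We find $w^*\in\mathcal B$ such that
$$\rho(w^*)\le C\rho,\qquad\sup_{[-1,1]}|P_{w^*}-P_{w^*}(0)|\le C^k\rho.\tag{11}$$

Suppose first that $\eta_1/b_1=\eta_{-1}/b_{-1}$. Since (E2) fails, the slopes have opposite signs and different absolute values. Take any $w^*\in\mathcal B$ with $\rho(w^*)\le C\rho$. Applying (9) to the section $t\in[-r,r]$, and then (P2), gives (11).

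Otherwise, the gradient of $v_0$, which is $(b_1\eta_{-1}-b_{-1}\eta_1)/(b_1-b_{-1})$, is nonzero. Choose $w^*$ with $\rho(w^*)\le C\rho$ in the ball concentric with $\mathcal B$ and of half its radius. Put $d(w)=v_0(w)-v_0(w^*)$. There is $d_0\in(0,r\min_a|b_a|/3]$, independent of $w^*$, such that $d(w)$ has density at least $c$ on $[0,d_0]$ when $w$ is uniform on $\mathcal B$.

Let $w\in\mathcal B$ have $d=d(w)\in[0,d_0]$. Using (10) at $w$ and at $w^*$,
$$\int_{r/3}^{2r/3}|P_w(t)-P_{w^*}(t+d/b_+)|\,dt+\int_{-2r/3}^{-r/3}|P_w(t)-P_{w^*}(t+d/b_-)|\,dt\le\rho(w)+\rho(w^*).$$
By (P3), both differences are at most $C^k\{\rho(w)+\rho(w^*)\}$ in absolute value on $[-1,1]$. Subtracting them at $t=-d/b_-$ gives
$$\big|P_{w^*}\{d(b_+^{-1}-b_-^{-1})\}-P_{w^*}(0)\big|\le C^k\{\rho(w)+\rho(w^*)\}.$$
Integrate over these $w$. Since $b_+\ne b_-$, we obtain $\int_I|P_{w^*}-P_{w^*}(0)|\le C^k\rho$ for a fixed interval $I\subset[-1,1]$ of positive length. Now (P3) gives (11).

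*Step 2: propagation to all sections.* Let $f_0=P_{w^*}(0)$ and $N(w)=\int_0^1|f\{V(w,x)\}-f_0|\,dx$. By (11), $N(w^*)\le C^k\rho$.

The function $V(w,\cdot)$ has at most two affine pieces, each with nonzero slope. Its range $I_w$ has length at least $\min_a|b_a|/2$, the endpoints of $I_w$ are Lipschitz in $w$, and $\int_{I_w}|f-f_0|\le CN(w)$. Hence there is $r'>0$ such that $|I_w\cap I_{w'}|\ge c$ whenever $|w-w'|\le r'$.

For such a pair, one affine piece of $V(w,\cdot)$ maps an interval $I$ of length at least $c$ into $I_{w'}$. Consequently $\int_I|P(w,x)-f_0|\,dx\le\rho(w)+CN(w')$, and (P3) gives
$$N(w)\le C^k\{\rho(w)+N(w')\}\qquad(|w-w'|\le r').\tag{12}$$

Cover $\mathcal W$ by a fixed finite family of nonempty relatively open sets of diameter at most $r'/2$. In each, choose $w_j$ with $\rho(w_j)\le C\rho$. By connectedness, every $w_j$ is joined to $w^*$ by a chain of these points, with a bounded number of steps of length at most $r'$. Iterating (12) gives $N(w_j)\le C^k\rho$. One more application gives $N(w)\le C^k\{\rho(w)+\rho\}$ for all $w$. Averaging over $w$ proves the lemma. ∎

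## Web Appendix E: Proofs of Lemmas 3 and 1

### E.1 Proof of Lemma 3

Except on an event of exponentially small probability, each $S_{a,r}$ has at least $\epsilon_0n/2$ members. The losses are bounded, so we may condition on cells of at least this size.

For bounded $g$, expand $e^{tV}$ in its power series and bound the expected sampling error of the average of each $gV^j$ by its standard deviation. The denominators in $\hat E_{a,t}$ and $E_{a,t}$ are bounded below, so
$$E\sup_{|t|\le1/\epsilon_0}|\hat E_{a,t}g-E_{a,t}g|\le Cn^{-1/2}\sup_K|g|.$$
Since $t\mapsto E_{a,t}V$ is Lipschitz, it follows that
$$E|\hat\psi-\psi|\le CE|\hat\gamma-\gamma|+Cn^{-1/2}.\tag{13}$$
The regret is at most $2|\hat\psi-\psi|$. It remains to bound $E|\hat\gamma-\gamma|$.

Let $\xi$ be an independent standard normal variable. We have $\tau^jH_j(x/\tau)=E_\xi(x+\mathrm i\tau\xi)^j$, and $E(\varepsilon+\mathrm i\xi)^j=0$ for $j\ge1$. Thus $\tilde P$ is unbiased for $P(W,X)$ given $(A_1,W,X,R,A_2)$. By (P4),
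$$|\tilde P|\le C^kB\,E_\xi(1+|\varepsilon|+|\xi|)^k,$$
so $E\tilde P^2\le B^2(Ck)^k$. With $U=\mu(Pp_{1,0})$, we get $E|\hat U-U|\le B(Ck)^{k/2}n^{-1/2}$.

Put $F(t)=E_{1,t}f(V)$. Its derivative is the covariance of $f(V)$ and $V$ under a $\mu$-density that is at least $c$. The covariance identity preceding (6) therefore gives $F'\ge c\Delta$. By (1), $|U-F(\gamma)|\le\omega$. Hence, for all $|t|\le1/\epsilon_0$,
$$\big|(\hat E_{1,t}P-\hat U)-\{F(t)-F(\gamma)\}\big|\le\mathcal E:=2\omega+|\hat U-U|+\sup_t|\hat E_{1,t}P-E_{1,t}P|.$$
Taking $t=\gamma$ and using the definition of $\hat\gamma$, we find $|\hat E_{1,\hat\gamma}P-\hat U|\le\mathcal E$. Thus $|F(\hat\gamma)-F(\gamma)|\le2\mathcal E$, and
$$|\hat\gamma-\gamma|\le C\mathcal E/\Delta.\tag{14}$$
Taking expectations completes the proof. ∎

### E.2 Proof of Lemma 1

Suppose that $\Lambda_k<\infty$, and let $\delta=c_0/\Lambda_k$ for a small constant $c_0$. Put
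$$q_\pm=e^{\pm\delta V}/\mu(e^{\pm\delta V}),\qquad g=q_+-q_-.$$
Then $\mu(g)=0$ and $\|q_\pm-1\|_\infty\le C\delta$. By (5), the linear functional $f(V)-P\mapsto\mu\{gf(V)\}$ is well defined on a subspace of $L^1(\mu)$, with norm at most $\Lambda_k\|g\|_\infty\le Cc_0$. By the Hahn–Banach theorem it is represented by a function $h$ with $\|h\|_\infty\le Cc_0$. This function satisfies
$$\mu\{hf(V)\}=\mu\{gf(V)\}\ \text{ for all bounded }f,\qquad\int_0^1x^jh(w,x)\,dx=0\ \text{ for }0\le j\le k\text{ and a.e. }w.\tag{15}$$
Choose $c_0$ so that $|h|\le1/4$ and $|q_\pm-1|\le1/4$.

We define two laws. In both, the treatments are assigned by fair coins, $\pi_1=1/4$, $\pi_{-1}=3/4$ and $p_{a,1}\equiv1$. In the first, $p_{a,0}=q_-$. In the second, $p_{a,0}=q_-+h$. By (1) and (15), these laws belong to $\mathcal M$, with $\gamma=-\delta$ and $\gamma=\delta$ respectively. By (2),
$$\psi=(E_{1,\gamma}V-E_{1,0}V)/4.$$
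The derivative of $E_{1,t}V$ is a variance that is bounded below. Hence $\psi$ has the sign of $\gamma$, and $|\psi|\ge c\delta$.

The observed laws differ only on $\{R=0\}$. Given $R=0$, $A_1$ and $A_2=a$, observing $(W,Y)$ is equivalent to observing $(W,\beta(X-\frac12)+\varepsilon)$, where $\beta=b_a/\sigma$. Take densities with respect to the uniform law on $\mathcal W$ times Lebesgue measure, and let $\phi$ be the standard normal density. Under the first law, Jensen's inequality shows that the density at $(w,y)$ is at least $\frac12e^{-\beta^2/8}\phi(y)$. By the Hermite generating function and (15), the difference between the two densities is
$$\phi(y)\sum_{j>k}\frac{\beta^jH_j(y)}{j!}\int_0^1(x-\tfrac12)^jh(w,x)\,dx.$$
By orthogonality, the $\chi^2$ divergence for one patient is at most
$$\max_{a}\,2e^{\beta^2/8}\sum_{j>k}\frac{\beta^{2j}}{j!}\le\frac{C^k}{k!}=n^{-1-\zeta+o(1)}.$$
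The total variation distance between the two sample laws therefore tends to zero. The values of $\gamma$, and those of $\psi$, are at least $c\delta$ apart. Each first-stage treatment has regret at least $c\delta$ under one of the laws. Le Cam's two-point inequality gives $\mathcal R_n\ge c\delta$ for all three risks.

For the bound $cn^{-1/2}$, use the same laws with $h=g$ and $\delta=c_0n^{-1/2}$. The complete-data $\chi^2$ divergence is at most $Cc_0^2/n$, so the same argument applies for small $c_0$. ∎

## Web Appendix F: Proof of Theorem 3

**(a)** Estimate $\theta$ by least squares on the complete cases, and substitute $\hat\theta$ in the procedure. Return zero estimates if (4) is undefined at $\hat\theta$, and truncate $\hat\psi$ at $\pm\log n$. Hoeffding's inequality for the design matrices, with Gaussian and chi-squared tail bounds, gives $|\hat\theta-\theta|\le d_n:=n^{-1/2}\log n$ outside an event of probability $O(n^{-1})$, uniformly over $\mathcal M$. That event contributes $O(n^{-1}\log n)$ to the risks.

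For $p=0$ the nonexceptional parameters form an open set, on which $(x_0,b_*,l,\lambda)$ is locally Lipschitz. By (4), the coefficients of $P$ are locally Lipschitz in $\theta$ with constant $C^k$. The function $V$ is also Lipschitz in $\theta$. Substitution therefore changes $\hat E_{1,t}P$ by at most $C^kd_n$, uniformly in $t$. It changes $\tilde P_i$ by at most $C^kd_nE_\xi(1+|Y_i|+|\xi|)^k$.

These changes add at most $(Ck)^{k/2}d_n$ to the mean of $\mathcal E$ in (14), which is negligible by (7). Step 3, and the use of the estimated second-stage rule, add a further $O(d_n)$.

**(b)** It suffices to construct a suitable $h$ satisfying (15). Use $k$ and $g$ from Appendix E.2, now with $\delta=e^{-(\kappa+\zeta)k}$. Constants may here depend on $\nu$. For polynomials $D$ of degree at most $k$, define
$$\mathcal L(D)=\int_{-\lambda M_1}^{M_0}g(z)\sum_{j\ge0}\big[D\{(-\lambda)^jz\}-D(0)\big]\,dz.$$
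By (P1) and (P2), $|\mathcal L(D)|\le C\delta k^2e^{\kappa k}\sup_{[0,l]}|D|$.

Let $\varpi(y)=\{y(l-y)\}^{\nu+1}$ on $[0,l]$, and let it be zero elsewhere. The subinterval property preceding (P3) gives $\sup_{[0,l]}|D|\le Ck^C\|D\|_{L^2(\varpi)}$. By the Riesz representation theorem, there is a polynomial $\Pi$ of degree at most $k$ with
$$\int\varpi\Pi D=-\mathcal L(D)\ \text{ for all }D,\qquad\|\Pi\|_{L^2(\varpi)}\le C\delta k^Ce^{\kappa k}.$$
Put $\varphi=\varpi\Pi$ and $\tilde h(z)=\varphi(z)-\lambda^{-1}\varphi(-z/\lambda)$. By (P1), $\|\tilde h\|_{C^\nu}\le Ck^Ce^{-\zeta k}\to0$. For any bounded $G$,
$$\int\tilde hG=\int_0^l\varphi(y)\{G(y)-G(-\lambda y)\}\,dy.$$
This vanishes for $G=f(V)$. For a polynomial $G$ of degree at most $k$, it equals $-\int gG$, by telescoping and $\int g=0$. Thus $h=g+\tilde h$ satisfies (15).

The two nonrespondent densities are now $q_-$ and $q_++\tilde h$. The true odds therefore differ from the working odds by zero or by a bounded multiple of $\tilde h$. For large $n$ both laws satisfy the restriction, and Appendix E.2 gives $\mathcal R_n\ge c\delta$. Let $\zeta\downarrow0$.

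**(c)** Take $\delta=c_0/\Lambda_k$. Split the range of $V$ into four intervals, each of $\mu$-probability $1/4$. Three linear constraints in four unknowns have a nonzero solution. Hence there is a function $\chi$, constant on each interval, with $\max|\chi|=1/4$ and with $\chi(V)$ orthogonal to $1$, $e^{\delta V}$ and $e^{-\delta V}$.

In stratum $Z=j$, repeat the construction of Appendix E.2 with respondent density $\bar p_j=1+j\chi(V)$. Use the nonrespondent densities $q_-\bar p_j$ and $q_-\bar p_j+h_j$, where $h_j$ satisfies (15) with $g\bar p_j$ in place of $g$. This is possible because $\mu(q_\pm\bar p_j)=1$.

The odds of $R=0$ given $(Z,A_1,V)$ are $q_\pm(1-\pi_{A_1})/\pi_{A_1}$, which do not involve $Z$. The law of $V$ given $(Z,A_1)=(j,a)$ is that induced by the density $\bar p_j\{\pi_a+(1-\pi_a)q_\pm\}$. The required total variation distance is therefore at least $\mu\{|\chi(V)|\}/4\ge1/64$. Since $q_-\bar p_j\ge1/2$, the divergence bound and the bounds on $\psi$ hold in each stratum as before. Hence $\mathcal R_n\ge c/\Lambda_k$, and Lemma 2 applies.

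**(d)** Here $p_{1,0}$ is proportional to $e^{\gamma V}p_{1,1}$, so $U=E_{1,\gamma}P$ for every $P$. Choose a fixed polynomial $P$ close to $V$ in the uniform norm. The derivative of $t\mapsto E_{1,t}P$ is the tilted covariance of $P$ and $V$. It is at least $c-C\sup_K|P-V|$, which we can make at least $c/2$. The argument leading to (14) now applies with $F(t)=E_{1,t}P$ and without the term $2\omega$. Together with (13), it gives the rate $n^{-1/2}$. ∎

## References

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39**, 1012–1041.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. *Journal of the American Statistical Association* **106**, 157–165.

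Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Li, W., Miao, W. and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B* **85**, 913–935.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B* **65**, 331–355.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. *Journal of the American Statistical Association* **94**, 1096–1120.

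Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* **103**, 175–187.

Sun, J., Fu, B. and Su, L. (2023). Weighted Q-learning for optimal dynamic treatment regimes with nonignorable missing covariates. arXiv:2312.01735.

Sun, J., Fu, B. and Su, L. (2025). Robust estimation of optimal dynamic treatment regimes with nonignorable missing covariates. arXiv:2506.22892.

Wei, Z., Qu, A. and Miao, R. (2026). Off-policy evaluation for missingness-aware policies in MDPs with rewards missing not at random. arXiv:2606.20206.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* **47**, 857–883.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* **48**, 1981–2007.

Yang, S., Wang, L. and Ding, P. (2019). Causal inference with confounders missing not at random. *Biometrika* **106**, 875–888.
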